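\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\operatorname{OPT}}

\title{A Short Proof of the Greedy Approximation Guarantee\\
for the Airplane Refueling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the greedy algorithm for the Airplane Refueling Problem (ARP)
that, at time $S$, starts a remaining job maximizing $w_j/(p_j(S+p_j))$.
Lomachenko and Enikeev proved that it attains $9/20$ of the optimum and later
raised the constant to $1/2$. We give a proof of the $1/2$ guarantee, and hence
of the $9/20$ guarantee, in a few lines. It puts a price on machine time and
then applies the arithmetic--geometric mean inequality and Jensen's inequality
once each. It needs no induction and no exchange of jobs. A separate
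refinement of the price improves the guarantee to $2/3$. Both bounds hold for
all positive processing times, all nonnegative weights, and every way of
breaking ties.
\end{abstract}

\noindent\textbf{Keywords:} airplane refueling problem, scheduling,
greedy algorithms, approximation algorithms, dual fitting

\section{Introduction}
\label{sec:introduction}

The Airplane Refueling Problem (ARP), which originates in a puzzle of Gamow and
Stern~\cite{GamowStern1958}, asks how far a fleet that shares fuel in flight can
send its last aircraft. In scheduling terms, there are $n$ jobs, and job $j$
has a processing time $p_j>0$ (a consumption rate) and a weight $w_j\ge0$
(a tank volume). A permutation $\pi$ runs the jobs consecutively on one machine
from time $0$. Writing $C_j^\pi$ for the completion time of job $j$, we seek
$$\OPT=\max_\pi F(\pi),\qquad F(\pi)=\sum_{j=1}^n\frac{w_j}{C_j^\pi}.$$

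Harks~\cite{Harks2026} recently showed that the decision version is
NP-complete. On the approximation side, Gamzu and Segev~\cite{GamzuSegev2019}
gave a PTAS and a fast algorithm with guarantee $1/12$. A more direct method is
to start, whenever the machine becomes free at a time $S$, a remaining job with
the largest priority
$$\phi_j(S)=\frac{w_j}{p_j(S+p_j)}.$$
This priority decides the better order of two adjacent jobs, and it appears in
the exact algorithm of Li et al.~\cite{LiEtAl2019}. Let $G$ be the value of the
resulting greedy schedule.

Lomachenko and Enikeev~\cite{LE2026a} implemented the rule in $O(n\log n)$ time
in the real-RAM model and proved that
$$G\ge\frac9{20}\OPT.$$
Their proof writes $\OPT-G$ as an integral, bounds all prefix integrals of an
auxiliary function by means of a logarithmic inequality, and finishes with
summation by parts. The revised version of their paper~\cite{LE2026b} obtains
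the constant $1/2$ by induction over instances with arbitrary starting times.
The inductive step deletes the greedy job from an optimal order. To bound the
resulting loss, it makes a second rearrangement of that order and estimates two
exceptional terms separately. These are the only earlier guarantees for this
rule that we know of.

Our main contribution is a shorter, direct proof of
$$G\ge\frac12\OPT.$$
We define a price of machine time whose total is $G$. We then show that
whatever a job gains by taking its optimal position in place of its greedy
position is at most the price of the time it occupies in the optimal schedule.
The jobs occupy disjoint intervals, so $\OPT-G\le G$. The complete argument is
in Sections~\ref{sec:greedy} and~\ref{sec:guarantee}.

Several ingredients come from earlier work. The step function $q$ of
Section~\ref{sec:greedy} and its two elementary properties are the starting
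point of~\cite{LE2026a}, and we verify them again here. Pricing time is the
usual device of dual fitting in scheduling; see Anand et
al.~\cite{AnandEtAl2012} and, for nonlinear costs, Angelopoulos et
al.~\cite{AngelopoulosEtAl2015}. Expressing a completion time as the average of
$t+p_j/2$ over the processing interval is familiar from time-indexed and
mean-busy-time relaxations~\cite{DyerWolsey1990,GoemansEtAl2002}. What we add
is the choice of price, together with the observation that
$s(s+p_j)\le(s+p_j/2)^2$ links the greedy priority to exactly this average.

The method also goes beyond the known constant. In
Section~\ref{sec:refinement}, which the short proof does not depend on, a
smaller price gives
$$G\ge\frac23\OPT.$$

\section{The Greedy Algorithm}
\label{sec:greedy}

\textbf{Greedy algorithm.}
Begin with $S=0$. While unscheduled jobs remain, choose one of them, say $a$,
for which $\phi_a(S)$ is largest, breaking ties arbitrarily. Process it during
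$[S,S+p_a)$ and increase $S$ by $p_a$.

\medskip
Let $S_a$ and $C_a^G=S_a+p_a$ be the starting and completion times of job $a$ in
this schedule, and let $P=\sum_jp_j$. As in~\cite{LE2026a}, record the priority
with which the running job was chosen:
$$q(s)=\phi_a(S_a)\qquad\text{for }S_a\le s<C_a^G.$$
Since $p_a\phi_a(S_a)=w_a/C_a^G$, we have
\begin{equation}
\int_0^Pq(s)\,ds=G.
\label{eq:q-total}
\end{equation}
If $a$ is running at a time $s<C_j^G$, then $j$ was a candidate when $a$ was
chosen. Thus $\phi_a(S_a)\ge\phi_j(S_a)\ge\phi_j(s)$, that is,
\begin{equation}
q(s)\ge\frac{w_j}{p_j(s+p_j)}\qquad\text{for }0\le s<C_j^G.
\label{eq:q-lower}
\end{equation}

\section{Approximation Guarantee}
\label{sec:guarantee}

For $0<t\le P$, define the \emph{price} of time $t$ by
$$\lambda(t)=\int_t^P\frac{q(s)}{s}\,ds.$$
The integrand is nonnegative, so we may change the order of integration.
By~\eqref{eq:q-total},
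\begin{equation}
\int_0^P\lambda(t)\,dt=\int_0^Ps\cdot\frac{q(s)}s\,ds=G.
\label{eq:price-total}
\end{equation}

\begin{lemma}[Price bound]
\label{lem:price}
For every job $j$ and every $0<t\le P$,
$$\lambda(t)\ge\frac{w_j}{p_j}\left(\frac1{t+p_j/2}-\frac1{C_j^G}\right).$$
\end{lemma}

\begin{proof}
For $t\ge C_j^G$ the right-hand side is at most zero. For $t<C_j^G$,
inequality~\eqref{eq:q-lower} and $s(s+p_j)\le(s+p_j/2)^2$ give
\[
\lambda(t)\ge\frac{w_j}{p_j}\int_t^{C_j^G}\frac{ds}{(s+p_j/2)^2}
\ge\frac{w_j}{p_j}\left(\frac1{t+p_j/2}-\frac1{C_j^G}\right).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:half}
For all $p_j>0$ and $w_j\ge0$, and for any tie-breaking,
$$G\ge\frac12\OPT.$$
In particular, $G\ge\frac9{20}\OPT$.
\end{theorem}

\begin{proof}
Let job $j$ occupy the interval $I_j=(C_j^*-p_j,\,C_j^*]$ in an optimal
schedule. The average of $t+p_j/2$ over $I_j$ is $C_j^*$, so Jensen's
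inequality for $x\mapsto1/x$ gives
\begin{equation}
\frac1{p_j}\int_{I_j}\frac{dt}{t+p_j/2}\ge\frac1{C_j^*}.
\label{eq:jensen}
\end{equation}
The intervals $I_j$ partition $(0,P]$. By~\eqref{eq:price-total},
Lemma~\ref{lem:price}, and~\eqref{eq:jensen},
\[
G=\sum_{j=1}^n\int_{I_j}\lambda(t)\,dt
\ge\sum_{j=1}^n\left(\frac{w_j}{C_j^*}-\frac{w_j}{C_j^G}\right)
=\OPT-G.\qedhere
\]
\end{proof}

\section{\texorpdfstring{A $2/3$-Approximation Guarantee}{A 2/3-Approximation Guarantee}}
\label{sec:refinement}

The guarantees of~\cite{LE2026a,LE2026b} are now proved. To improve on them, we
lower the price and also use the part of it that accumulates after $C_j^G$,
which Lemma~\ref{lem:price} discards. The bookkeeping uses summation by parts,
as in~\cite{LE2026a} and, earlier, Bansal et al.~\cite{BansalEtAl2017}.

Number the jobs in greedy order. Put $T_0=0$, $T_k=C_k^G$,
$q_k=\phi_k(T_{k-1})$, and $q_{n+1}=0$. For $k<n$ we have
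$q_{k+1}\le\phi_{k+1}(T_{k-1})\le q_k$. Hence the differences
$\delta_k=q_k-q_{k+1}$, $1\le k\le n$, are nonnegative, and
\begin{equation}
\frac{w_j}{p_j}=T_jq_j,\qquad
q_j=\sum_{m=j}^n\delta_m,\qquad
G=\sum_{j=1}^np_jq_j=\sum_{m=1}^n\delta_mT_m.
\label{eq:layers}
\end{equation}
For $s>0$, define
$$c(s)=\frac{q_k}{2s-T_{k-1}}\quad\text{if }T_{k-1}\le s<T_k,
\qquad c(s)=0\quad\text{if }s\ge P.$$
The new price is $\mu(t)=\int_t^\infty c(s)\,ds$. Changing the order of
integration as before,
\begin{equation}
\int_0^P\mu(t)\,dt=\sum_{j=1}^nq_jA_j,\qquad\text{where }
A_j=\int_{T_{j-1}}^{T_j}\frac{s\,ds}{2s-T_{j-1}}.
\label{eq:mu-total}
\end{equation}

\begin{lemma}[Refined price bound]
\label{lem:refined}
For every job $j$ and every $t>0$,
$$\frac{w_j}{p_j(t+p_j/2)}\le\mu(t)+\sum_{m=j}^n\frac{\delta_mT_j}{T_m+p_j/2}.$$
\end{lemma}

\begin{proof}
We claim that, for every $s>0$,
\begin{equation}
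\frac{w_j}{p_j}-T_j\sum_{m=j}^n\delta_m\mathbb I_{\{s\ge T_m\}}
\le(s+p_j/2)^2\,c(s).
\label{eq:pointwise}
\end{equation}
For $s\ge P$ both sides vanish, by~\eqref{eq:layers}. Suppose that
$T_{k-1}\le s<T_k$. If $k\le j$, the left-hand side is $w_j/p_j$, and the greedy
rule gives $\phi_j(T_{k-1})\le q_k$. If $k>j$, the left-hand side is
$T_jq_j-T_j(q_j-q_k)=T_jq_k$, and $T_j\le T_{k-1}$. In both cases it is at most
$$q_k(T_{k-1}+p_j)=(T_{k-1}+p_j)(2s-T_{k-1})\,c(s)\le(s+p_j/2)^2\,c(s),$$
where the last step is the arithmetic--geometric mean inequality. This
proves~\eqref{eq:pointwise}.

Divide~\eqref{eq:pointwise} by $(s+p_j/2)^2$ and integrate over $s>t$. The
lemma follows because
\[
\int_t^\infty\frac{\mathbb I_{\{s\ge T_m\}}}{(s+p_j/2)^2}\,ds
\le\frac1{T_m+p_j/2}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:two-thirds}
For all $p_j>0$ and $w_j\ge0$, and for any tie-breaking,
$$G\ge\frac23\OPT.$$
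\end{theorem}

\begin{proof}
Integrate Lemma~\ref{lem:refined} over $I_j$ and sum over $j$.
By~\eqref{eq:jensen}, \eqref{eq:layers}, and~\eqref{eq:mu-total},
\begin{equation}
\OPT\le\sum_{m=1}^n\delta_m\sum_{j=1}^m
\left(A_j+\frac{p_jT_j}{T_m+p_j/2}\right).
\label{eq:opt-layers}
\end{equation}
Fix $j\le m$ and write $T=T_m$ and $p=p_j$, so that $p\le T_j\le T$. For
$T_{j-1}<s<T_j$ we have $2s-T_{j-1}\le T+p$, and therefore
$$A_j=p-\int_{T_{j-1}}^{T_j}\frac{s-T_{j-1}}{2s-T_{j-1}}\,ds
\le p-\frac{p^2}{2(T+p)}.$$
Since $T_j\ge p$, we also have
$$\frac{pT_j}{T+p/2}=\frac{pT_j}T-\frac{p^2T_j}{2T(T+p/2)}
\le\frac{pT_j}T-\frac{p^3}{2T(T+p)}.$$
Adding these two bounds gives
$$A_j+\frac{pT_j}{T+p/2}\le p+\frac{pT_j}T-\frac{p^2}{2T}
=(T_j-T_{j-1})+\frac{T_j^2-T_{j-1}^2}{2T}.$$
Summed over $j=1,\ldots,m$, the right-hand side telescopes to $\frac32T_m$.
Hence~\eqref{eq:opt-layers} and~\eqref{eq:layers} yield
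$\OPT\le\frac32\sum_m\delta_mT_m=\frac32G$.
\end{proof}

\section{\texorpdfstring{An $O(n\log n)$ Implementation}{An O(n log n) Implementation}}
\label{sec:implementation}

Our theorems allow arbitrary tie-breaking, so they apply to the implementation
of Lomachenko and Enikeev~\cite{LE2026a}, which we recall for completeness. It
uses a result of Hershberger and Suri~\cite{HershbergerSuri1992}: in the
real-RAM model, the convex hull of $n$ planar points can be maintained in
$O(n)$ space, after $O(n\log n)$ preprocessing, with $O(\log n)$ amortized time
per deletion and $O(\log n)$ time per extreme-point query.

Jobs of weight zero go last. Represent every other job by the point
$(p_j/w_j,\,p_j^2/w_j)$, and merge equal points by sorting. The inner product
of this point with $(S,1)$ equals $1/\phi_j(S)$, so one extreme-point query
finds a greedy choice. A point is deleted once all of its jobs have been
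scheduled. There are at most $n$ queries and $n$ deletions, which gives
$O(n\log n)$ time and $O(n)$ space in this model.

\section{Conclusions}
\label{sec:conclusions}

The $9/20$ and $1/2$ guarantees for the greedy rule follow from a single
pointwise bound on the price $\lambda(t)=\int_t^Pq(s)\,ds/s$. That proof uses
nothing about the optimal schedule except that its jobs occupy disjoint
intervals, and it does not need the monotonicity of $q$.

With monotonicity and a smaller price, the same method gives
$$G\le\OPT\le\frac32G.$$
We do not claim that $2/3$ is tight. The question of the exact worst-case
ratio, raised in~\cite{LE2026a,LE2026b}, is not settled here.

\end{document}
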